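\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Verniers set the optimal exponent of positional information\\ in continuum equilibrium chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How reliably can local interactions divide a line into regions of different fate when the only positional cues act at its two ends? We answer this question for one-dimensional continuum systems at equilibrium, with homogeneous contact interactions, $q$ internal states and a fixed number $Z\ge2$ of fates. Optimized over all couplings, boundary sources and readouts at a given system length, the positional information falls short of $\log_2Z$ by $q^{-\alpha_Z}$, up to logarithmic factors, where $\alpha_Z=\frac12+\frac1{4(Z-1)}$. The exponent is $3/4$ for two fates and $5/8$ for three. It drops to exactly $1/2$ if the wall energies are mirror-symmetric or if no state can recur along the line. The optimal exponent is attained by a vernier, in which hidden periodic patterns fit between the boundaries in essentially one way. The matching limit holds for every arrangement of the fates. It rests on an inequality for the collisions of two replicas that is independent of the couplings and of the number of states.
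\end{abstract}

\maketitle

\section{Introduction}

Embryos and self-assembling materials build patterns much larger than the range over which their components interact. The standard example is Wolpert's French flag, in which a row of cells splits into bands of distinct fates~\cite{Wolpert}. Success is measured by the positional information $\PI=I(X:F)$, the mutual information between a uniformly chosen position $X$ and the fate $F$ found there~\cite{Dubuis,Bruckner}. With $Z$ fates, $\PI\le\log_2Z$. Equality means that the pattern is perfectly reproducible and gives equal room to every fate.

Romeo \emph{et al.}~\cite{Romeo} asked whether locality keeps $\PI$ away from this maximum. For two fates, short-range correlations and sources at the boundaries, they obtained the continuum ceiling $1-1/(2\ln2)\approx0.28$ bits. They showed that the Ising chain saturates it and that a nonlocal feedback escapes it. Their argument uses the convexity of the fate profiles, and their exactly solvable examples have one state per fate. Related limits are known for boundary-driven particle systems~\cite{Singh,Berx}, and the French flag has also been studied as a problem in distributed computing~\cite{Ancona}.

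A cell or a designed subunit, however, has many internal states for each visible fate, and these states can relay information through contacts alone. A limit imposed by locality must hold however they are used. In this Article we determine how close to $\log_2Z$ an equilibrium system with $q$ internal states can come.

We consider all Gibbs measures of a $q$-state field on the unit interval, with arbitrary homogeneous bulk and wall energies and arbitrary sources at the two ends. The fate is any function of the local state. We call such a system a \emph{chain} (Sec.~\ref{sec:model}), and we write $\PI^*(Z,q)$ for the supremum of $\PI$ over chains.

\begin{theorem}\label{thm:main}
For every $Z\ge2$ there are constants $c,C>0$, depending only on $Z$, such that for all $q\ge2$
\begin{equation}\label{eq:main}
c\,q^{-\alpha_Z}(\ln q)^{-1/2}\;\le\;\log_2Z-\PI^*(Z,q)\;\le\;C\,q^{-\alpha_Z}(\ln q)^{1/(4Z-4)},
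\qquad \alpha_Z=\frac12+\frac1{4(Z-1)} .
\end{equation}
\end{theorem}

Thus contact interactions at equilibrium impose no ceiling below $\log_2Z$ that depends on $Z$ alone. They impose a price in internal states, and Theorem~\ref{thm:main} gives its exponent.

One would expect this exponent to be $1/2$. Aldous and Shepp proved that the absorption time of a continuous-time Markov chain with $q$ transient states has relative standard deviation at least $q^{-1/2}$, with equality for a linear relay~\cite{Aldous}. The same scaling appears in the design of H\"ubl and Goodrich for filaments of controlled length~\cite{Huebl}. The expectation is correct for two natural classes. Call a chain \emph{mirror-symmetric} if a wall $a|b$ has the same energy as a wall $b|a$. Call it \emph{feed-forward} if its states can be ordered so that the state increases at every allowed wall.

\begin{theorem}\label{thm:half}
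If the supremum is restricted to mirror-symmetric chains, or to feed-forward chains, then $c\,q^{-1/2}\le\log_2Z-\PI^*\le C\,q^{-1/2}$, with $c,C>0$ depending only on $Z$.
\end{theorem}

The optimum therefore requires polar interactions and states that recur in space. Our design combines them into a vernier. Verniers built from rigid molecules are a known means of size control~\cite{Kelly,OSullivan}. In ours the rulers fluctuate, and the exponent results from their limited coherence. That a network with few states cannot oscillate coherently for long is known from spectral bounds~\cite{Dmitriev,Barato,Baumann}. We need a version of this fact for the probabilities themselves, valid under arbitrary conditioning at both ends, and we prove one in Lemma~\ref{lem:collision}.

Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:vernier} constructs the vernier. Sections~\ref{sec:replica} and~\ref{sec:limit} prove that no chain has a better exponent. Section~\ref{sec:implications} discusses the consequences and the scope of the result. Theorem~\ref{thm:half} is proved in Appendix~\ref{app:half}. Throughout, $c$ and $C$ are positive constants that depend only on $Z$ and may change from line to line.

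\section{Quantifying the robustness of equilibrium patterns}\label{sec:model}

We first define chains and relate them to lattice models. We then express the missing information in terms of the length that carries the wrong fate.

\subsection{Chains with internal states}

A configuration is a piecewise constant map $S:[0,1]\to\{1,\dots,q\}$ with finitely many walls. Its energy, in units of $k_BT$, is
\begin{equation}
\mathcal E[S]=h_L(S_0)+h_R(S_1)+\int_0^1h(S_x)\,\dd x+\sum_{\text{walls }x}J(S_{x^-},S_{x^+}).
\end{equation}
The field $h$ is real, while $J$, $h_L$ and $h_R$ take values in $(-\infty,+\infty]$. Configurations are weighted by $e^{-\mathcal E}$, with a sum over state sequences and an integral over ordered wall positions. The fate at $x$ is $F_x=\kappa(S_x)$, for an arbitrary readout $\kappa:\{1,\dots,q\}\to\{1,\dots,Z\}$.

Put $A_{ab}=e^{-J(a,b)}$ for $a\ne b$, $A_{aa}=-h(a)$, $u=e^{-h_L}$ and $v=e^{-h_R}$. Then $A$ is an arbitrary real matrix with nonnegative off-diagonal entries, and $u,v$ are arbitrary nonnegative vectors. Expanding the exponential in the off-diagonal entries shows that the pieces of length $\ell$ that start in $a$ and end in $b$ have total weight $(e^{\ell A})_{ab}$. We also use chains on $[0,\ell]$ with $\ell\le1$. Their partition function $\mathcal Z=u^{\mathsf T}e^{\ell A}v$ is assumed positive, and their marginals are
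\begin{equation}\label{eq:marginal}
p_x(a)=\Prob(S_x=a)=\frac{L_a(x)R_a(x)}{\mathcal Z},\qquad L(x)=u^{\mathsf T}e^{xA},\qquad R(x)=e^{(\ell-x)A}v .
\end{equation}

Lattice models lead to chains in two ways. First, a chain is the $N\to\infty$ limit of the $N$-site nearest-neighbor model with transfer matrix $1+A/N$. For $q=Z=2$, $h=0$, opposite end states and $J\to\infty$, a single uniformly placed wall remains, which gives the value $1-1/(2\ln2)$ of Ref.~\cite{Romeo}. Second, take a row of cells with \emph{any} nonnegative transfer matrix $T$, and let the cell boundaries form an ideal gas of fugacity $z$, so that cell sizes fluctuate. Summing $z^nT^n/n!$ over the number $n$ of boundaries gives exactly the chain $A=zT$.

\subsection{Missing information and misplaced fates}

With $H$ the Shannon entropy in bits and $F=F_X$, the missing information is a sum of two nonnegative terms,
\begin{equation}\label{eq:deficit}
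\Delta\equiv\log_2Z-\PI=\bigl[\log_2Z-H(F)\bigr]+\int_0^1H(F_x)\,\dd x .
\end{equation}
A \emph{pattern} is a measurable assignment $\sigma$ of a fate to each position. The \emph{mismatch} $D$ of a configuration is the length of $\{x:F_x\ne\sigma(x)\}$.

\begin{lemma}\label{lem:info}
(a) Let $\sigma(x)$ be a most probable fate at $x$. Then $\E D\le\Delta$. If $\Delta$ is below a constant depending on $Z$, every fate occupies a length at least $1/(2Z)$ in $\sigma$.

(b) Let $e(x)$ be the probability that $F_x$ differs from the flag made of $Z$ consecutive bands of length $1/Z$. Then $\Delta\le C\int_0^1\sqrt{e(x)}\,\dd x$.
\end{lemma}

\begin{proof}
(a) A distribution with largest probability $p$ has entropy at least $-\log_2p\ge1-p$, so $\E D\le\Delta$. Pinsker's inequality gives $|\Prob(F=k)-1/Z|\le\sqrt\Delta$, and the length of $\{\sigma=k\}$ differs from $\Prob(F=k)$ by at most $\E D$.

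(b) Fano's inequality gives $H(F_x)\le C\sqrt{e(x)}$. The bracket in Eq.~\eqref{eq:deficit} is at most $(Z/\ln2)\sum_k[\Prob(F=k)-1/Z]^2\le C\int e$.
\end{proof}

\section{A vernier sharpens domain walls}\label{sec:vernier}

In this section we prove the upper bound in Eq.~\eqref{eq:main}. The idea is as follows. A band that passes once through $n$ states has length fluctuations of order $n^{-1/2}$. If it passes $K$ times around a ring of $n$ states, they fall to $(nK)^{-1/2}$, but the ring cannot count its own turns. The boundaries can do the counting. We give rings to the first $Z-1$ bands and a single pass to the last, which then tests the total length with resolution $n^{-1/2}$. There are about $K^{Z-1}$ combinations of turn numbers, and the test can single one out as long as $K^{Z-1}\lesssim n^{1/2}$. The resulting precision is $n^{-\alpha_Z}$.

\subsection{The design}

Since $\Delta\le\log_2Z$, we may assume that $q$ is large. Let $n=\lfloor q/Z\rfloor$ and
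\begin{equation}
K=\Bigl(\frac n{B\ln n}\Bigr)^{1/(2Z-2)},
\end{equation}
where $B\ge1$ is a constant fixed below. Choose distinct primes $N_1,\dots,N_{Z-1}$ in $[K,2K]$, which exist for large $n$. Set $N_Z=1$ and $r_k=ZnN_k$.

The states are the pairs $(k,i)$ with $1\le k\le Z$ and $1\le i\le n$, and any remaining states are unused. The state $(k,i)$ has fate $k$ and diagonal entry $-r_k$. The matrix $A$ has the entry $r_k$ on each of the transitions
\begin{equation}
(k,i)\to(k,i+1)\quad(i<n),\qquad (k,n)\to(k,1)\quad(k<Z),\qquad (k,n)\to(k+1,1)\quad(k<Z),
\end{equation}
and its other off-diagonal entries vanish. The sources force $S_0=(1,1)$ and $S_1=(Z,n)$.

\subsection{Proof of the upper bound}

A configuration consists of $Z$ consecutive bands, and band $k<Z$ makes some number $j_k\ge1$ of turns. Let $\gamma_{m,r}$ be the gamma density with shape $m$ and rate $r$, and put $g=\gamma_{n,Zn}$. After integration over the walls inside the bands, the joint law of $j=(j_k)_{k<Z}$ and the band lengths $(x_k)_{k<Z}$ is proportional to
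\begin{equation}
g\Bigl(1-\sum_{k<Z}x_k\Bigr)\prod_{k<Z}\gamma_{j_kn,r_k}(x_k).
\end{equation}
The weight of $j$ is therefore $G_j=\E\,g(1-\sum_{k<Z}X_k)$, where the $X_k$ are independent gamma variables with means $j_k/(ZN_k)$.

We use two standard estimates. Stirling's formula gives
\begin{equation}\label{eq:stirling}
g(x)\le C\sqrt n\,e^{-cn(x-1/Z)^2}\quad(x\le1),\qquad g(x)\ge c\sqrt n\quad(|x-1/Z|\le n^{-1/2}).
\end{equation}
By the Chernoff bound, a gamma variable of shape $m$ and mean $\bar x$ deviates from $\bar x$ by $t$ or more with probability at most $2\exp[-cm\min(t^2/\bar x^2,t/\bar x)]$. Hence
\begin{subequations}
\begin{align}
\Prob(|X_k-\E X_k|\ge t)&\le2e^{-cnKt^2}&&\text{if }j_k\le2ZN_k\text{ and }0\le t\le1,\label{eq:chernoffA}\\
\Prob(X_k\le1)&\le2e^{-cnj_k}&&\text{if }j_k>2ZN_k.\label{eq:chernoffB}
\end{align}
\end{subequations}
The constants in these estimates do not depend on $B$.

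\emph{The intended turn numbers fit.} For $j=N\equiv(N_k)_{k<Z}$, the sum $\sum X_k$ has mean $1-1/Z$ and variance at most $1/(nK)$. Chebyshev's inequality and Eq.~\eqref{eq:stirling} give $G_N\ge c\sqrt n$.

\emph{No others do.} Suppose that $\sum_{k<Z}j_k/N_k=Z-1$. Multiplying by $\prod_kN_k$ shows that each $N_k$ divides $j_k$. Each ratio is then at least one, so $j=N$. For every $j\ne N$, the mean of $\sum X_k$ therefore misses $1-1/Z$ by at least
\begin{equation}
d=\frac1{Z(2K)^{Z-1}},\qquad\text{where}\qquad nd^2=\frac{B\ln n}{Z^24^{Z-1}} .
\end{equation}
Consider first those $j\neq N$ with $j_k\le2ZN_k$ for all $k$. Either some $X_k$ deviates from its mean by $d/(2Z)$ or more, or the argument of $g$ is at distance at least $d/2$ from $1/Z$. Equations~\eqref{eq:stirling} and~\eqref{eq:chernoffA} give $G_j\le C\sqrt n\,e^{-cnd^2}$, and we fix $B$ so that $e^{-cnd^2}\le n^{-3}$. There are at most $(4ZK)^{Z-1}\le C\sqrt n$ such $j$. For the remaining $j$ we use $G_j\le C\sqrt n\prod_k\Prob(X_k\le1)$. By Eq.~\eqref{eq:chernoffB}, their total weight is at most $C\sqrt n\,K^{Z-2}e^{-cn}$. Altogether,
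\begin{equation}
\Prob(j\ne N)\le Cn^{-2}.
\end{equation}

\emph{The walls are sharp.} Given $j=N$, the law of the band lengths has density $g/G_N\le C$ with respect to the law of the independent $X_k$. Let $t(x)$ be the distance from $x$ to the nearest of the points $1/Z,\dots,(Z-1)/Z$. A wrong fate at $x$ requires $|x_k-1/Z|\ge t(x)/Z$ for some $k<Z$. Therefore
\begin{equation}
e(x)\le Cn^{-2}+Ce^{-cnKt(x)^2}.
\end{equation}
Lemma~\ref{lem:info}(b) now gives $\Delta\le C/n+C(nK)^{-1/2}\le Cq^{-\alpha_Z}(\ln q)^{1/(4Z-4)}$. \qed

\section{Replica collisions limit the sharpness of profiles}\label{sec:replica}

To rule out better designs we need a constraint that holds for all couplings, however large or disparate. Here we show that the marginals can change quickly at a point only if they are spread over many states on at least one side of it. In this section the chain lives on $[0,\ell]$ and $A_{ab}>0$ for all $a\ne b$. Then $L_a(x)>0$ for $x>0$, and $R_a(x)>0$ for $x<\ell$, including negative $x$.

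\subsection{The collision inequality}

We measure how sharply $L_a$ and $R_a$ are peaked at $x$, on the scale $\tau$, by
\begin{equation}
\rho^L_\tau(x,a)=\frac{L_a(x-\tau)L_a(x+\tau)}{L_a(x)^2},\qquad
\rho^R_\tau(x,a)=\frac{R_a(x-\tau)R_a(x+\tau)}{R_a(x)^2}.
\end{equation}
The next lemma weights these ratios by $p_x(a)^2$, the probability that two independent replicas are both in state $a$ at $x$. Its proof borrows the idea of Tanaka's formula~\cite{Revuz}, that the kink of a function of a martingale counts visits to the kink. The function is built from a two-particle determinant of the kind used by Karlin and McGregor~\cite{Karlin}. We write $t_+=\max(t,0)$.

\begin{lemma}\label{lem:collision}
For $0<\tau<\ell$,
\begin{equation}\label{eq:collision}
\int_0^{\ell-\tau}\sum_ap_x(a)^2\,\bigl(1-\rho^R_\tau(x,a)\bigr)_+\,\dd x\le\tau .
\end{equation}
\end{lemma}

\begin{proof}
As $x$ increases, $S_x$ is a Markov process with jump rates $k_x(a,b)=A_{ab}R_b(x)/R_a(x)$. Let $\mathcal L_x$ be its generator. Fix $0<\theta\le\tau$, and for $0<x<\ell-\tau$ set
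\[
m^\pm_a(x)=R_a(x\pm\theta)/R_a(x).
\]
From $\partial_xR=-AR$ we get $(\partial_x+\mathcal L_x)m^\pm=0$, so $m^\pm_{S_x}(x)$ are martingales. We have $\rho^R_\theta=m^+m^-$ and $\partial_\theta\ln\rho^R_\theta=\partial_x\ln(m^+/m^-)$. Consequently
\begin{equation}\label{eq:wronskian}
\partial_\theta\rho^R_\theta(x,a)=m_a^-\partial_xm_a^+-m_a^+\partial_xm_a^-=-\sum_{b\ne a}k_x(a,b)\,(m_b^+m_a^--m_b^-m_a^+).
\end{equation}

For two independent replicas $S,S'$ define
\[
\Psi(x,a,a')=\min\{1,\;m_a^+m_{a'}^-,\;m_a^-m_{a'}^+\}.
\]
Let $\mathcal D=\partial_x+\mathcal L_x+\mathcal L'_x$, where the generators act on $a$ and $a'$ respectively. This operator annihilates each of the three functions in the minimum. The function $\Psi$ is locally Lipschitz in $x$. Take a point $x$ where it is differentiable, and let $\Phi$ be one of the three functions that attains the minimum at $(x,a,a')$. The difference $\Phi-\Psi$ is nonnegative everywhere and vanishes at this point, so its $x$-derivative vanishes there. Hence
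\begin{equation}\label{eq:drift}
-\mathcal D\Psi(x,a,a')=\sum_{b\ne a}k_x(a,b)(\Phi-\Psi)(x,b,a')+\sum_{b\ne a'}k_x(a',b)(\Phi-\Psi)(x,a,b)\ge0 .
\end{equation}

Suppose that $a=a'$ and $\rho^R_\theta(x,a)<1$. We may then take $\Phi$ to be the second function in the minimum. Writing $\lambda_b=m_b^+m_a^--m_b^-m_a^+$, we have $(\Phi-\Psi)(x,b,a)\ge(\lambda_b)_+$ and $(\Phi-\Psi)(x,a,b)\ge(-\lambda_b)_+$. Equations~\eqref{eq:wronskian} and~\eqref{eq:drift} give
\[
-\mathcal D\Psi(x,a,a)\ge\sum_{b\neq a}k_x(a,b)|\lambda_b|\ge|\partial_\theta\rho^R_\theta(x,a)| .
\]
The function $x\mapsto\E\Psi(x,S_x,S'_x)$ is locally Lipschitz, takes values in $[0,1]$, and has derivative $\E\mathcal D\Psi$ almost everywhere. Therefore
\[
\int_0^{\ell-\tau}\sum_ap_x(a)^2\,\mathbf 1\{\rho^R_\theta<1\}\,|\partial_\theta\rho^R_\theta|\,\dd x\le1 .
\]
Since $\rho^R_0=1$, we have $(1-\rho^R_\tau)_+\le\int_0^\tau\mathbf 1\{\rho^R_\theta<1\}|\partial_\theta\rho^R_\theta|\,\dd\theta$. Integrating over $\theta$ proves the lemma.
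\end{proof}

\subsection{A minimal blur length}

Fix $\eta=1/200$. Let $w(x)$ be the smallest number such that the states with $p_x(a)\le w(x)$ have total probability at least $\eta$. The states with $p_x(a)<w(x)$ then have total probability less than $\eta$, and
\begin{equation}\label{eq:wrange}
\eta/q\le w(x)\le1 .
\end{equation}
Define the blur length
\begin{equation}
\omega(x)=\min\Bigl\{\int_0^xw,\;\int_x^\ell w\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:blur}
If $|x'-x|\le\eta\,\omega(x)/2$, then $\sum_a\sqrt{p_x(a)p_{x'}(a)}\ge1-4\eta$. In particular, the probability of any fate differs by at most $1/5$ between $x$ and $x'$.
\end{lemma}

\begin{proof}
Assume $x'\ne x$, and let $t=(x+x')/2$ and $\tau=|x'-x|/2$. Since $\omega$ is 1-Lipschitz,
\[
\omega(t)\ge(4/\eta-1)\tau>(1+1/\eta)\tau .
\]
In particular $\tau<t<\ell-\tau$. For $0<y<\ell-\tau$ put $\beta(y)=\E\bigl(1-\sqrt{\rho^R_\tau(y,S_y)}\bigr)_+$. This function is nondecreasing, because $(1-\sqrt{m^+m^-})_+$ is a convex function of the martingale $(m^+,m^-)$. Keeping only the states with $p_y(a)\ge w(y)$ shows that the integrand of Eq.~\eqref{eq:collision} at $y$ is at least $w(y)[\beta(y)-\eta]$. If $\beta(t)>2\eta$, Lemma~\ref{lem:collision} would give
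\[
\tau\ge\eta\int_t^{\ell-\tau}w\ge\eta\,[\omega(t)-\tau]>\tau .
\]
So $\beta(t)\le2\eta$. Reflecting the chain, which transposes $A$ and exchanges $u$ and $v$, gives the same bound for $\rho^L_\tau$. By Eq.~\eqref{eq:marginal},
\[
\sum_a\sqrt{p_{t-\tau}(a)p_{t+\tau}(a)}=\E\sqrt{\rho^L_\tau(t,S_t)\,\rho^R_\tau(t,S_t)}\ge1-4\eta .
\]
The total variation distance between $p_x$ and $p_{x'}$ is then at most $\sqrt{1-(1-4\eta)^2}\le\sqrt{8\eta}=1/5$.
\end{proof}

\section{No chain beats the vernier exponent}\label{sec:limit}

We now prove the lower bound in Eq.~\eqref{eq:main}. Informally, a region of one fate is either soft or stiff. A soft region can change its length continuously at little cost. A stiff region has marginals that are spread over many states, by Lemma~\ref{lem:blur}. Having only $q$ states, it must reuse them at many positions, and it can be shortened or lengthened by cutting between two occurrences of a state. This is a weighted form of the pumping argument for finite automata~\cite{Rabin}.

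An accurate pattern cannot have two soft regions, because they would trade length. If all the regions but one are very stiff, there are so many cuts that some combination preserves the total length while changing the proportions of the fates.

\subsection{Changing the length of one window}

Let $Y\in\mathbb R^Z$ list the lengths occupied by the $Z$ fates in a configuration, and let $\mathbf e_k$ be the $k$th unit vector. Fix
\[
m=\frac1{2Z^2},\qquad0<\delta\le\frac m{16},\qquad\varepsilon=\frac{4\delta}\eta .
\]
Consider a chain on $[0,\ell]$, $\ell\le1$, with positive off-diagonal entries and prescribed end states $s,s'$. Take its boundary weights equal to one, so that $\mathcal Z=(e^{\ell A})_{ss'}$. Let $\sigma$ be a pattern on $[0,\ell]$ with vector of fate lengths $y$, and fix a fate $k$.

Define $W(\tau)$ as the total weight, divided by $\mathcal Z$, of the configurations of length $\ell+\tau$ from $s$ to $s'$ that satisfy
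\begin{equation}\label{eq:box}
\|Y-y-\tau\mathbf e_k\|_1\le5\varepsilon .
\end{equation}
Set $W(\tau)=0$ for $\tau\le-\ell$, and let $\phi(\tau)=\sqrt{W(\tau)W(-\tau)}$.

\begin{lemma}\label{lem:window}
Suppose that $y_k\ge m$ and $\E D\le2\delta$. Then there are a number $\mu\ge0$ and a continuous positive-definite function $\psi$, supported in $[-1,1]$, such that $0\le\psi\le\phi$ and
\begin{equation}\label{eq:window}
\phi(\tau)\ge\frac12\quad\text{for }|\tau|\le\mu,\qquad\qquad
\int\psi\ge c\Bigl[\mu+\frac1{q(\mu+\delta\ln q)}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi(x)=\Prob(F_x=k)$. A \emph{stretch} is a component of $\{x\in(0,\ell):\pi(x)>1/2\}$ that contains a point where $\pi>3/4$. There are finitely many stretches, since $\pi$ is analytic. The bound $\E D\le2\delta$ has two consequences. The set $\{\sigma=k,\ \pi\le3/4\}$ has length at most $8\delta$, so the stretches have total length at least $m/2$. Also, the part of the stretches where $\sigma\ne k$ has length at most $4\delta$. For a stretch $I$ put $w_I=\int_Iw$.

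\emph{Step 1: cutting and pasting.} Let $\tilde L_a(x)$ be the weight of the pieces on $[0,x]$ that run from $s$ to $a$ and have mismatch at most $\varepsilon$. Define $\tilde R_a(x)$ in the same way for pieces on $[x,\ell]$ from $a$ to $s'$, and put $\tilde p_x(a)=\tilde L_a(x)\tilde R_a(x)/\mathcal Z$. Then
\begin{equation}\label{eq:ptilde}
0\le\tilde p_x\le p_x,\qquad\sum_a[p_x(a)-\tilde p_x(a)]\le\Prob(D>\varepsilon)\le\eta/2 .
\end{equation}
Let $x$ and $x'=x+\tau$ lie in the same stretch. Join a piece counted by $\tilde L_a(x')$ to a translate of a piece counted by $\tilde R_a(x)$. The result has length $\ell+\tau$, and by homogeneity its weight is the product of the two weights. It satisfies Eq.~\eqref{eq:box}: the two mismatches contribute at most $4\varepsilon$ to the norm, and the points between $x$ and $x'$ where $\sigma\ne k$ contribute at most $8\delta\le\varepsilon$. Distinct pairs of pieces give distinct configurations. Hence
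\[
\mathcal ZW(\tau)\ge\sum_a\tilde L_a(x')\tilde R_a(x),\qquad\mathcal ZW(-\tau)\ge\sum_a\tilde L_a(x)\tilde R_a(x'),
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:paste}
\phi(\tau)\ge\sum_a\sqrt{\tilde p_x(a)\,\tilde p_{x+\tau}(a)} .
\end{equation}

\emph{Step 2: counting the cuts.} Let $f_{I,a}(x)=\mathbf 1_I(x)\sqrt{\tilde p_x(a)}$ and
\[
\psi_1(\tau)=\sum_{I,a}\int f_{I,a}(x)f_{I,a}(x+\tau)\,\dd x .
\]
As a sum of autocorrelations, $\psi_1$ is continuous and positive-definite. It is supported in $[-1,1]$, and $0\le\psi_1\le\phi$ by Eq.~\eqref{eq:paste}.

By Eq.~\eqref{eq:ptilde}, the states with $p_x(a)\le w(x)$ carry $\tilde p_x$-mass at least $\eta/2$. Thus $\sum_a\sqrt{\tilde p_x(a)}\ge\eta/(2\sqrt{w(x)})$. The Cauchy--Schwarz inequality over the $q$ states, followed by H\"older's inequality, yields
\begin{equation}\label{eq:count}
\int\psi_1=\sum_{I,a}\Bigl(\int f_{I,a}\Bigr)^2\ge\frac{\eta^2}{4q}\sum_I\Bigl(\int_Iw^{-1/2}\Bigr)^2\ge\frac{\eta^2}{4q}\sum_I\frac{|I|^3}{w_I}.
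\end{equation}

\emph{Step 3: each end of a stretch causes errors.} At an endpoint $z\in(0,\ell)$ of a stretch, $\pi(z)=1/2$. By Lemma~\ref{lem:blur}, $0.3\le\pi\le0.7$ within distance $\eta\omega(z)/2$ of $z$. At such points the fate differs from $\sigma$ with probability at least $0.3$, whatever the value of $\sigma$. Each stretch contains a point with $\pi>3/4$, so the inward halves of these neighborhoods lie inside their stretches and are pairwise disjoint. Summing over the interior endpoints of all stretches gives
\begin{equation}\label{eq:ends}
\sum_z\omega(z)\le C\delta .
\end{equation}

Let $x_*$ be the point that divides $\int_0^\ell w$ into equal halves. The stretches fall into three groups: those to the left of $x_*$, those to its right, and at most one that contains it. One of the groups has total length at least $m/6$.

\emph{Step 4: a side group is long.} By symmetry, suppose that it is the left group. Number its stretches $I_1,I_2,\dots$ outward from $x_*$. The right endpoint of $I_j$ has blur length at least $\sum_{i\ge j}w_{I_i}$, so Eq.~\eqref{eq:ends} gives
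\[
\sum_jj\,w_{I_j}\le C\delta .
\]
By Eq.~\eqref{eq:wrange}, $|I_j|\le qw_{I_j}/\eta$. The stretches with $j>M$ therefore have total length at most $Cq\delta/M$. This is at most $m/12$ when $M$ is a sufficiently large constant multiple of $q$. H\"older's inequality then gives
\[
\Bigl(\frac m{12}\Bigr)^3\le\Bigl(\sum_{j\le M}|I_j|\Bigr)^3\le\Bigl(\sum_j\frac{|I_j|^3}{w_{I_j}}\Bigr)\Bigl(\sum_jj\,w_{I_j}\Bigr)\Bigl(\sum_{j\le M}\frac1j\Bigr).
\]
With Eq.~\eqref{eq:count}, this shows that $\int\psi_1\ge c/(q\delta\ln q)$. We take $\mu=0$ and $\psi=\psi_1$. The first claim in Eq.~\eqref{eq:window} holds because $\phi(0)\ge\Prob(D\le\varepsilon)\ge1/2$.

\emph{Step 5: the central stretch $I$ is long.} Put $\mu=\eta w_I/4$. Equation~\eqref{eq:count} gives $\int\psi_1\ge c/(q\mu)$. Let $x\in I$ divide $w_I$ into equal halves. Then $\omega(x)\ge w_I/2$, and since $w\le1$, the point $x$ is at distance at least $w_I/2$ from both ends of $I$. For $|\tau|\le\mu$ we can therefore apply both Eq.~\eqref{eq:paste} and Lemma~\ref{lem:blur}. By Eq.~\eqref{eq:ptilde} and the Cauchy--Schwarz inequality, replacing $p$ by $\tilde p$ in one factor of the overlap lowers it by at most $\sqrt{\eta/2}$. Hence
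\[
\phi(\tau)\ge1-4\eta-2\sqrt{\eta/2}\ge\tfrac12\qquad(|\tau|\le\mu).
\]
The triangle function is positive-definite, so $\psi(\tau)=\frac12\psi_1(\tau)+\frac14(1-|\tau|/\mu)_+$ has all the required properties.
\end{proof}

\subsection{Proof of the lower bound}

The quantity $\Delta$ is continuous in $A$, so we may assume that all off-diagonal entries are positive. Let $\delta>0$ satisfy $\Delta\le\delta$. We must show that $\delta\ge cq^{-\alpha_Z}(\ln q)^{-1/2}$. We may assume that $\delta$ is below a small constant and that $\delta\ln q\le q^{-1/2}$, since otherwise the claim follows from $\alpha_Z>1/2$. Let $\sigma$ be the pattern of Lemma~\ref{lem:info}(a), and let $y$ be its vector of fate lengths. Then $\E D\le\delta$ and $y_k\ge Zm$ for every $k$.

\emph{One window for each fate.} We divide $[0,1]$ by the moving-knife procedure~\cite{Dubins}. Move to the right until some fate not yet used has accumulated length $m$ in $\sigma$ since the previous cut. Cut there, and assign that fate to the window just completed. Each unused fate loses at most $m$ per window, so we can make $Z-1$ cuts and leave length at least $m$ of the last fate in the last window. After relabeling the fates, window $k$ has some length $\ell_k$ and contains length at least $m$ of fate $k$.

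Let $\mathbf s=(s_0,\dots,s_Z)$ be the states at the ends of the windows. Its law is
\begin{equation}\label{eq:skeleton}
\Prob(\mathbf s)=\mathcal Z^{-1}u_{s_0}v_{s_Z}\prod_k(e^{\ell_kA})_{s_{k-1}s_k}.
\end{equation}
Given $\mathbf s$, each window is a chain with prescribed end states. Call $\mathbf s$ \emph{typical} if $\E[D\mid\mathbf s]\le2\delta$. This has probability at least $1/2$. For typical $\mathbf s$, Lemma~\ref{lem:window} applies to window $k$ and fate $k$. It provides $W_k$, $\phi_k$, $\mu_k$ and $\psi_k$, all of which depend on $\mathbf s$.

\emph{Resizing the windows.} Let $\boldsymbol\tau\in\mathbb R^Z$ have $\sum_k\tau_k=0$, and put
\[
Q(\boldsymbol\tau)=\Prob\bigl(\|Y-y-\boldsymbol\tau\|_1\le5Z\varepsilon\bigr).
\]
Concatenating pieces counted by $W_1(\tau_1),\dots,W_Z(\tau_Z)$ gives a configuration of length one that belongs to this event. Different $\mathbf s$ give different configurations, because $\mathbf s$ can be read at the displaced cuts. By Eq.~\eqref{eq:skeleton}, $Q(\boldsymbol\tau)\ge\sum_{\mathbf s\text{ typical}}\Prob(\mathbf s)\prod_kW_k(\tau_k)$. The inequality between arithmetic and geometric means then gives
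\begin{equation}\label{eq:resize}
\frac{Q(\boldsymbol\tau)+Q(-\boldsymbol\tau)}2\ge\sum_{\mathbf s\text{ typical}}\Prob(\mathbf s)\prod_k\phi_k(\tau_k).
\end{equation}

For a set $\Lambda$ of at least two windows, let $V_\Lambda$ be the space of $\boldsymbol\tau$ that vanish outside $\Lambda$ and sum to zero. We integrate over $V_\Lambda$ using $|\Lambda|-1$ of the coordinates in $\Lambda$. For each value of $Y$, the event defining $Q$ confines every coordinate to an interval of length $10Z\varepsilon$. So $\int_{V_\Lambda}Q\le(10Z\varepsilon)^{|\Lambda|-1}$, and Eq.~\eqref{eq:resize} implies
\begin{equation}\label{eq:budget}
\sum_{\mathbf s\text{ typical}}\Prob(\mathbf s)\int_{V_\Lambda}\prod_{k=1}^Z\phi_k(\tau_k)\le C\delta^{|\Lambda|-1}.
\end{equation}

\emph{At most one window is soft.} For $\Lambda=\{j,k\}$, the integral in Eq.~\eqref{eq:budget} is at least $2^{1-Z}\min(\mu_j,\mu_k)$, by Eq.~\eqref{eq:window}. Sum over the pairs and apply Markov's inequality. With probability at least $1/4$, the sequence $\mathbf s$ is typical and all but at most one of the $\mu_k$ are bounded by $C\delta$.

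For such $\mathbf s$, at least $Z-1$ windows have $\int\psi_k\ge c/(q\delta\ln q)$. Moreover, since $\delta\ln q\le q^{-1/2}$, the bracket in Eq.~\eqref{eq:window} is at least $q^{-1/2}/2$ for every value of $\mu$. Applying this to the remaining window, we find
\begin{equation}\label{eq:product}
\prod_k\int\psi_k\ge c\,q^{-1/2}(q\delta\ln q)^{-(Z-1)} .
\end{equation}

\emph{Many resizings preserve the total length.} Now let $\Lambda$ contain all the windows. The convolution $\psi_1*\dots*\psi_Z$ is continuous and positive-definite, so it is largest at the origin. It is also supported in $[-Z,Z]$. Therefore
\begin{equation}\label{eq:convolution}
\int_{V_\Lambda}\prod_k\phi_k(\tau_k)\ge(\psi_1*\dots*\psi_Z)(0)\ge\frac1{2Z}\prod_k\int\psi_k .
\end{equation}
Combining Eqs.~\eqref{eq:budget}--\eqref{eq:convolution} gives $\delta^{Z-1}\ge c\,q^{-1/2}(q\delta\ln q)^{-(Z-1)}$, that is,
\[
\delta\ge c\,q^{-\frac12-\frac1{4(Z-1)}}(\ln q)^{-1/2}.
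\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Implications for realistic systems}\label{sec:implications}

Theorem~\ref{thm:main} converts a required reliability into a number of states or subunit species. Up to logarithms, a chain needs $\Delta^{-4/3}$ states to bring the missing information down to $\Delta$ with two fates, and $\Delta^{-8/5}$ states with three. Mirror-symmetric and feed-forward chains need $\Delta^{-2}$. The cycles responsible for the saving run in space, so they require subunits with a head and a tail but consume no energy. By continuity, the infinite energies in the design can be replaced by large finite ones. A noisy readout of the local state cannot improve on the bound, because mutual information is convex in the readout probabilities.

The theorem also gives a quantitative form to the analogy with area laws proposed in Ref.~\cite{Romeo}. Consider a strip whose columns each contain $\mathcal A$ cells with $b$ states per cell. Let the interactions have a range of $r$ columns, and let the column widths fluctuate as in Sec.~\ref{sec:model}. This is a chain with $q=b^{r\mathcal A}$. For all couplings,
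\begin{equation}
\log_2(1/\Delta)\le\alpha_Z\,r\mathcal A\log_2b+\tfrac12\log_2(r\mathcal A\ln b)+C .
\end{equation}
The number of binary digits to which $\PI$ can approach its maximum thus grows at most in proportion to the cross-section.

The assumptions matter. The lower bound does not extend to perfectly rigid lattices, which are rulers themselves: an antiferromagnet with one pinned end has $\PI=1$ bit at zero temperature. It does not cover general nonequilibrium steady states, or global constraints such as the wave-pinning reservoir of Ref.~\cite{Romeo}. The vernier, for its part, is tuned to one system length, and we have not estimated how long it takes to equilibrate.

\section{Conclusion}

We have determined the optimal exponent of positional information for homogeneous continuum chains at equilibrium with sources at their ends. With $Z$ fates and $q$ internal states, the smallest missing information is $q^{-1/2-1/(4Z-4)}$ up to logarithmic factors. Locality limits precision because a stiff region must reuse its states, and reuse makes its length ambiguous. A vernier lets the boundaries resolve as much of this ambiguity as the exponent allows. The exact power of the logarithm remains open, as does the optimal exponent when one set of interactions must work over a range of system lengths.

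\appendix

\section{Mirror-symmetric and feed-forward chains}\label{app:half}

Here we prove Theorem~\ref{thm:half}.

\subsection{Upper bound}

We may assume $q\ge Z$. Take $nZ$ states with $n=\lfloor q/Z\rfloor$, and assign the fates in consecutive blocks of $n$ states. Let $A_{a,a+1}=1$ be the only nonzero entries, and force $S_0=1$ and $S_1=nZ$. The walls are then $nZ-1$ independent uniform points, so $S_x-1$ is binomial. Hoeffding's inequality gives $e(x)\le2e^{-2nZt(x)^2}$, with $t(x)$ as in Sec.~\ref{sec:vernier}. By Lemma~\ref{lem:info}(b), $\Delta\le Cq^{-1/2}$.

This chain is feed-forward. Its marginals are also the limit, as $\zeta\to0$, of those of the mirror-symmetric chain with $A_{a,a\pm1}=\zeta$ and the same sources.

\subsection{Lower bound}

For real $\lambda_0,\dots,\lambda_j$ define
\[
E_{\lambda_0\dots\lambda_j}(x)=x^j\int e^{x\sum_i\theta_i\lambda_i}\,\dd\theta_1\cdots\dd\theta_j ,
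\]
where the integral runs over the simplex $\theta_i\ge0$, $\sum_{i=0}^j\theta_i=1$. In both classes, every entry of $e^{xA}$ is a nonnegative combination of such functions with $j\le q-1$. For a feed-forward chain this is the expansion over state sequences, each of which has at most $q-1$ walls. For a symmetric matrix with eigenvalues $\lambda_0\le\dots\le\lambda_{q-1}$, Newton's interpolation formula reads
\[
e^{xA}=\sum_{j=0}^{q-1}E_{\lambda_0\dots\lambda_j}(x)\prod_{i<j}(A-\lambda_i).
\]
Micchelli and Willoughby~\cite{Micchelli} proved that these products are entrywise nonnegative for every real symmetric matrix with nonnegative entries, when the eigenvalues are in increasing order. Adding a multiple of the identity leaves the products unchanged, so the result applies to $A$. Fill~\cite{Fill} used the same expansion for hitting times.

Sums and integrals of log-convex functions are log-convex. Hence $x^{1-q}L_a(x)$ is log-convex or identically zero, and
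\[
L_a(x-\tau)L_a(x+\tau)\ge(1-\tau^2/x^2)^{q-1}L_a(x)^2 .
\]
The same holds for $R_a$, with $\tau^2/x^2$ replaced by $\tau^2/(1-x)^2$. For $0\le\tau<\min(x,1-x)$, Eq.~\eqref{eq:marginal} therefore gives
\begin{equation}\label{eq:smooth}
\sum_a\sqrt{p_{x-\tau}(a)p_{x+\tau}(a)}\ge1-\frac{q\tau^2}{\min(x,1-x)^2}.
\end{equation}

We may assume that $\Delta$ is small. By Lemma~\ref{lem:info}(a), fates 1 and 2 each occupy a length at least $1/(4Z)$ of $\sigma$ inside the interval $[1/(8Z),1-1/(8Z)]$. Since $\E D\le\Delta<1/(8Z)$, the function $\Prob(F_x=1)$ takes values both above and below $1/2$ in this interval. It therefore equals $1/2$ at some point of the interval. By Eq.~\eqref{eq:smooth}, it stays in $[0.3,0.7]$ within distance $cq^{-1/2}$ of that point. The fate there differs from $\sigma$ with probability at least $0.3$, so $\Delta\ge\E D\ge cq^{-1/2}$. \qed

\begin{thebibliography}{99}
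\bibitem{Wolpert} L. Wolpert, Positional information and the spatial pattern of cellular differentiation, J. Theor. Biol. \textbf{25}, 1 (1969).
\bibitem{Dubuis} J. O. Dubuis, G. Tka\v{c}ik, E. F. Wieschaus, T. Gregor, and W. Bialek, Positional information, in bits, Proc. Natl. Acad. Sci. USA \textbf{110}, 16301 (2013).
\bibitem{Bruckner} D. B. Br\"uckner and G. Tka\v{c}ik, Information content and optimization of self-organized developmental systems, Proc. Natl. Acad. Sci. USA \textbf{121}, e2322326121 (2024).
\bibitem{Romeo} N. Romeo, D. G. Martin, M. Scandolo, M. Fruchart, E. M. Munro, and V. Vitelli, Information bounds the robustness of self-organized systems, arXiv:2511.01682.
\bibitem{Singh} P. Singh and K. Proesmans, Limits to positional information in boundary-driven systems, arXiv:2405.04381.
\bibitem{Berx} J. Berx, P. Singh, and K. Proesmans, Positional information trade-offs in boundary-driven reaction-diffusion systems, arXiv:2412.21113.
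\bibitem{Ancona} B. Ancona, A. Bajwa, N. Lynch, and F. Mallmann-Trenn, How to color a French flag: biologically inspired algorithms for scale-invariant patterning, arXiv:1905.00342.
\bibitem{Aldous} D. Aldous and L. Shepp, The least variable phase type distribution is Erlang, Stochastic Models \textbf{3}, 467 (1987).
\bibitem{Huebl} M. C. H\"ubl and C. P. Goodrich, Entropic size control of self-assembled filaments, Phys. Rev. Research \textbf{8}, L012054 (2026).
\bibitem{Kelly} T. R. Kelly, R. L. Xie, C. K. Weinreb, and T. Bregant, A molecular vernier, Tetrahedron Lett. \textbf{39}, 3675 (1998).
\bibitem{OSullivan} M. C. O'Sullivan \emph{et al.}, Vernier templating and synthesis of a 12-porphyrin nano-ring, Nature \textbf{469}, 72 (2011).
\bibitem{Dmitriev} N. Dmitriev and E. Dynkin, On the characteristic roots of stochastic matrices, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{10}, 167 (1946).
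\bibitem{Barato} A. C. Barato and U. Seifert, Coherence of biochemical oscillations is bounded by driving force and network topology, Phys. Rev. E \textbf{95}, 062409 (2017).
\bibitem{Baumann} M. Baumann and C. Linnhoff-Popien, Can one hear the size of a clock?, arXiv:2611.10252.
\bibitem{Revuz} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. (Springer, 1999), Chap.~VI.
\bibitem{Karlin} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. \textbf{9}, 1141 (1959).
\bibitem{Rabin} M. O. Rabin and D. Scott, Finite automata and their decision problems, IBM J. Res. Dev. \textbf{3}, 114 (1959).
\bibitem{Dubins} L. E. Dubins and E. H. Spanier, How to cut a cake fairly, Amer. Math. Monthly \textbf{68}, 1 (1961).
\bibitem{Micchelli} C. A. Micchelli and R. A. Willoughby, On functions which preserve the class of Stieltjes matrices, Linear Algebra Appl. \textbf{23}, 141 (1979).
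\bibitem{Fill} J. A. Fill, On hitting times and fastest strong stationary times for skip-free and more general chains, J. Theor. Probab. \textbf{22}, 587 (2009).
\end{thebibliography}

\end{document}
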